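# A Duality-Free Proof of the Sampling Guarantee for Convex One-hidden-layer Neural Network Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Gautam, Gai and Sojoudi (2021) studied the convex training program of a one-hidden-layer ReLU network restricted to randomly sampled activation patterns. They showed that once the number of samples is a suitable multiple of the data size $n$, a further sample is unlikely to lower the training cost. Their proof relies on strong duality and the theory of sampled convex programs. We prove the theorem from one linear dependence among $n+1$ vectors in $\mathbb R^n$, a symmetry count, and Markov's inequality. The proof allows any loss function, improves $n+1$ to $n$ in the sample bound, and covers the case where repeated patterns are discarded. We also give a direct proof of their upper bound for adversarial training and extend the sampling guarantee to that setting.

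## 1 Introduction

Training a neural network is a non-convex problem, even with a single hidden layer. For sufficiently wide ReLU networks with weight decay and a convex loss, Pilanci and Ergen (2020) found an equivalent convex program. It has one pair of weight vectors for each activation pattern of the data. There can be exponentially many patterns, so implementations use a random subset.

The main sampling theorem of Bai et al. (2021, Theorem 2) supports this practice. Suppose that at least $\frac{n+1}{\psi\xi}-1$ patterns have been drawn. Then, with confidence $1-\xi$, another independent pattern lowers the optimal cost with probability at most $\psi$. The purpose of this paper is to give an elementary, self-contained proof of that theorem.

### 1.1 Related work and overview

The original proof passes to the dual program, where each pattern becomes a constraint. It adapts the strong duality argument of Pilanci and Ergen (2020) to the sampled program, applies a theorem of Calafiore and Campi (2005), and converts dual feasibility back into a statement about costs. The theorem of Calafiore and Campi in turn uses Helly's theorem, a rule for selecting among optimal solutions, a symmetry argument, and Markov's inequality. We know of no earlier proof of the sampling theorem that avoids this route. Our proof retains the symmetry argument and Markov's inequality, and replaces everything else by one rescaling of the primal variables.

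Both of our steps have precedents. The symmetry count is the classical leave-one-out argument, in the form of the sampling lemma of Gärtner and Welzl (2001). Calafiore (2009) used such a count for sampled convex programs. The rescaling is the elimination step from the standard proof of Carathéodory's theorem. Wang et al. (2022) used that theorem to bound the width of optimal networks, and Mishkin and Pilanci (2023) iterate the rescaling to prune optimal solutions of the convex program. The latter is the closest precedent for our Lemma 4. Our observation is that a single elimination step, at a point that need not be optimal, supplies everything the count requires. No convexity or existence of minimizers is then needed.

Other work gives different guarantees. The journal version (Bai et al., 2023) adds a second, logarithmic sample threshold, which is not part of the 2021 theorem and which we do not address. Kim and Pilanci (2024) bound the gap to the global optimum for Gaussian data, and Akchen and Mišić (2020) bound the optimality gap of linear programs with sampled columns.

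Section 3 states the sampling theorem, and Section 4 treats adversarial training. The proofs are in the appendix. They use none of the results cited above.

## 2 Background

### 2.1 Notations

The data matrix is $X\in\mathbb R^{n\times d}$, the target is $y\in\mathbb R^n$, and $\beta>0$ is the regularization parameter. The loss $\ell(\cdot,y)$ is any function from $\mathbb R^n$ to $\mathbb R\cup\{+\infty\}$. We write $[M]=\{1,\dots,M\}$. Vector inequalities and the ReLU $(\cdot)_+$ act entrywise, and $[z\ge0]$ is the $0/1$ vector marking the nonnegative entries of $z$.

A *pattern* is an $n\times n$ diagonal matrix with entries in $\{0,1\}$. For a list $T$ of patterns, $T^{-i}$ is the list with its $i$-th entry deleted, and $(T,D)$ is the list with $D$ appended.

### 2.2 Convex neural-network training

For a list $T=(D_1,\dots,D_M)$, the training program of Pilanci and Ergen (2020) restricted to $T$ is

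$$
\begin{aligned}
p(T)=\inf_{(v_i,w_i)_{i=1}^M}\ &\ell\Big(\sum_{i=1}^M D_iX(v_i-w_i),\,y\Big)+\beta\sum_{i=1}^M\big(\|v_i\|_2+\|w_i\|_2\big)\\
\text{s.t. }\ &(2D_i-I_n)Xv_i\ge0,\quad (2D_i-I_n)Xw_i\ge0,\quad\forall i\in[M],
\end{aligned}
\tag{1}
$$

where $v_i,w_i\in\mathbb R^d$. The order of the list does not affect $p(T)$. Deleting the $i$-th entry has the same effect as imposing $v_i=w_i=0$.

### 2.3 Adversarial training

Let $\mathcal U\subseteq\mathbb R^{n\times d}$ be a nonempty set of perturbed data matrices, such as the entrywise $\epsilon$-box around $X$. Adversarial training (Madry et al., 2018) of a network of width $m$ is the problem

$$
\inf_{(u_j,\alpha_j)_{j=1}^m}\ \sup_{Z\in\mathcal U}\ \ell\Big(\sum_{j=1}^m(Zu_j)_+\alpha_j,\,y\Big)+\frac\beta2\sum_{j=1}^m\big(\|u_j\|_2^2+\alpha_j^2\big).
\tag{2}
$$

## 3 Practical Convex Training

Let $\mu$ be any probability distribution on patterns. Bai et al. (2021) use the law of $\operatorname{diag}([Xa\ge0])$ with $a\sim\mathcal N(0,I_d)$. Their proof treats the sampled patterns as independent, while their Algorithm 1 asks for distinct patterns. We therefore cover both ways of generating a list $S$ of length $N$.

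- **Independent sampling.** Draw $N$ patterns independently from $\mu$.
- **Distinct sampling.** Draw independently from $\mu$, discarding repeats, until $N$ patterns have been kept. Here the support of $\mu$ must have at least $N$ elements.

**Theorem 1.** *Generate $S$ by either procedure, let $D\sim\mu$ be independent of $S$, and put*

$$V(S)=\mathbb P\{p(S,D)<p(S)\mid S\}.$$

*Then*

$$\mathbb E\,V(S)\le\frac n{N+1}.\tag{3}$$

*Consequently, if $\psi,\xi\in(0,1)$ and $N\ge\frac n{\psi\xi}-1$, then $V(S)\le\psi$ with probability at least $1-\xi$.*

See Appendices A.1 and A.2 for the proof. The idea is that the loss depends on only $n$ numbers, so at most $n$ entries of any list can be indispensable. Among $N+1$ independent draws, the last is no more likely to be indispensable than any other.

In the notation of Bai et al. (2021), $N=P_s$, $p(S)=p_{s1}^\star$ and $p(S,D)=p_{s2}^\star$. Their hypothesis $P_s\ge\frac{n+1}{\psi\xi}-1$ implies ours, so Theorem 1 contains their Theorem 2. As in their statement, the additional pattern is an independent draw. Appendix A.5 shows that the statement would be false if this pattern were forced to be new.

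## 4 Convex Adversarial Training

For a list $T=(D_1,\dots,D_M)$, the robust counterpart of (1) is

$$
\begin{aligned}
p_{\rm rob}(T)=\inf_{(v_i,w_i)_{i=1}^M}\ &\sup_{Z\in\mathcal U}\ \ell\Big(\sum_{i=1}^M D_iZ(v_i-w_i),\,y\Big)+\beta\sum_{i=1}^M\big(\|v_i\|_2+\|w_i\|_2\big)\\
\text{s.t. }\ &(2D_i-I_n)Zv_i\ge0,\quad(2D_i-I_n)Zw_i\ge0,\quad\forall i\in[M],\ \forall Z\in\mathcal U.
\end{aligned}
\tag{4}
$$

Following Pilanci and Ergen (2020), each nonzero $v_i$ and each nonzero $w_i$ is turned into a neuron $(u,\alpha)$, given respectively by

$$
\Big(\frac{v_i}{\sqrt{\|v_i\|_2}},\ \sqrt{\|v_i\|_2}\Big),\qquad
\Big(\frac{w_i}{\sqrt{\|w_i\|_2}},\ -\sqrt{\|w_i\|_2}\Big).
\tag{5}
$$

**Theorem 2.** *Take a feasible point of (4) with $\widehat m$ nonzero vectors, and let $m\ge\widehat m$. The network (5), padded with zero neurons, has the same cost in (2) as this point has in (4). In particular, if the point is optimal, then $p_{\rm rob}(T)$ is an upper bound on (2), and the recovered network achieves this bound.*

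Taking $T$ to list all patterns $\operatorname{diag}([Zu\ge0])$ with $Z\in\mathcal U$ and $u\in\mathbb R^d$ gives Theorem 3 of Bai et al. (2021). The proof in Appendix A.3 directly verifies the identity with which their argument ends. It shows that their lemma on redundant patterns, their auxiliary minimax problems and their case analysis can all be omitted.

Bai et al. also suggest, by analogy, that a sampling guarantee holds for (4). Each pass through the outer loop of their Algorithm 2 generates a batch of patterns. The patterns within a batch are dependent, but the batches are i.i.d. Our proof applies when all generated patterns are retained.

**Theorem 3.** *Let $B_1,\dots,B_{N+1}$ be i.i.d. lists of patterns, and let $\psi,\xi\in(0,1)$. If $N\ge\frac{nd}{\psi\xi}-1$, then with probability at least $1-\xi$,*

$$\mathbb P\big\{p_{\rm rob}(B_1,\dots,B_{N+1})<p_{\rm rob}(B_1,\dots,B_N)\ \big|\ B_1,\dots,B_N\big\}\le\psi.$$

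The proof is in Appendix A.4. The factor $nd$ appears because the worst-case loss is determined by one linear function on $\mathbb R^d$ for each data point. Since $\ell$ and $\mathcal U$ are arbitrary, the theorem covers the hinge loss and squared loss formulations of Bai et al.

## 5 Conclusion

The sampling guarantee follows from three features of (1): the loss depends on an $n$-dimensional linear image of the variables, each pair of variables ranges over a cone, and each pair's penalty scales linearly. These features limit the number of indispensable patterns to $n$, and counting gives the probability bound. The robust program has the same features in dimension $nd$. Like the original theorem, these results bound the chance of an improvement from one more sample. They do not bound the gap to the global optimum.

## A Appendix

### A.1 Proof of Theorem 1

Call position $i$ of a list $T$ *essential* if $p(T)<p(T^{-i})$. The following lemma is proved in Appendix A.2.

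**Lemma 4.** *Every list has at most $n$ essential positions.*

**Independent sampling.** By definition, $\mathbb E\,V(S)$ is the probability that the last position of $(S,D)$ is essential. The $N+1$ entries are i.i.d., so every position is essential with this same probability. Summing over positions and using Lemma 4 gives $(N+1)\,\mathbb E\,V(S)\le n$, which is (3). By Markov's inequality,

$$\mathbb P\{V(S)>\psi\}\le\frac n{(N+1)\psi}\le\xi.\tag{6}$$

This settles the case treated by the original proof.

**Distinct sampling.** For a list $T=(D_1,\dots,D_M)$ of distinct patterns in the support of $\mu$, the probability that the first $M$ patterns kept are exactly $T$, in order, is

$$q(T)=\prod_{j=1}^M\frac{\mu(D_j)}{1-\sum_{k<j}\mu(D_k)}.$$

Call $(S,D)$ *improving* if it has positive probability and $p(S,D)<p(S)$. In that case $D$ does not occur in $S$. Indeed, two pairs of variables with the same pattern can be replaced by their sum, which preserves feasibility and the prediction and does not increase the penalty.

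Given an improving $(S,D)$ and $i\in[N+1]$, form $T$ by inserting $D$ into $S$ at position $i$. Then $i$ is essential in $T$, and $(T,i)$ determines $(S,D,i)$. The insertion adds a factor of at least $\mu(D)$ to the product and does not increase any existing denominator, so $q(T)\ge q(S)\mu(D)$. Therefore

$$
(N+1)\,\mathbb E\,V(S)=\sum_{(S,D)\text{ improving}}\ \sum_{i=1}^{N+1}q(S)\mu(D)\ \le\sum_{T\text{ of length }N+1}q(T)\,\big|\{i: i\text{ is essential in }T\}\big|\ \le\ n,
$$

by Lemma 4 and $\sum_Tq(T)\le1$. This is (3), and (6) follows as before. ∎

### A.2 Proof of Lemma 4

Suppose that $E$ is a set of $n+1$ essential positions, and let $\tau=\min_{i\in E}p(T^{-i})$. A feasible point of (1) with $v_i=w_i=0$ for some $i\in E$ costs at least $\tau$. Since $p(T)<\tau$, we can fix a feasible point that costs less than $\tau$. For $i\in E$, put

$$z_i=D_iX(v_i-w_i)\in\mathbb R^n,\qquad\rho_i=\|v_i\|_2+\|w_i\|_2>0.$$

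The $n+1$ vectors $z_i$ are linearly dependent, so $\sum_{i\in E}c_iz_i=0$ for some $c\ne0$. Replacing $c$ by $-c$ if necessary, assume $\sum_{i\in E}c_i\rho_i\ge0$. Then some $c_i$ is positive, and we scale $c$ so that $\max_{i\in E}c_i=1$.

For each $i\in E$, multiply $(v_i,w_i)$ by $1-c_i\ge0$. The constraints still hold. The prediction changes by $-\sum_{i\in E}c_iz_i=0$, and the penalty changes by $-\beta\sum_{i\in E}c_i\rho_i\le0$. The new point thus costs less than $\tau$. But its pair at a position $i\in E$ with $c_i=1$ is zero, a contradiction. ∎

### A.3 Proof of Theorem 2

If $D$ is a pattern and $(2D-I_n)z\ge0$, then $z_k\ge0$ where $D_{kk}=1$ and $z_k\le0$ where $D_{kk}=0$. Hence $Dz=(z)_+$. For every $Z\in\mathcal U$, the constraints of (4) and the positive homogeneity of the ReLU now give

$$\sum_iD_iZ(v_i-w_i)=\sum_i\big((Zv_i)_+-(Zw_i)_+\big)=\sum_j(Zu_j)_+\alpha_j.$$

So the worst-case losses agree. The penalties also agree, because the neuron that (5) builds from a vector $v$ satisfies $\frac12(\|u\|_2^2+\alpha^2)=\|v\|_2$. ∎

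### A.4 Proof of Theorem 3

Let $J_b$ be the set of positions occupied by batch $B_b$. For a feasible point of (4), put

$$G_b=\sum_{i\in J_b}D_i\mathbf 1\,(v_i-w_i)^\top\in\mathbb R^{n\times d},\qquad\rho_b=\sum_{i\in J_b}\big(\|v_i\|_2+\|w_i\|_2\big),$$

where $\mathbf 1\in\mathbb R^n$ is the all-ones vector. The $k$-th prediction at $Z$ is the inner product of the $k$-th rows of $Z$ and $\sum_bG_b$. Hence the worst-case loss depends only on $\sum_bG_b$.

Call a batch essential if deleting it raises $p_{\rm rob}$. Multiplying all variables of batch $b$ by a nonnegative number preserves feasibility and multiplies $G_b$ and $\rho_b$ by that number. Any $nd+1$ of the matrices $G_b$ are linearly dependent. The argument of Appendix A.2, with $G_b$ in place of $z_i$, therefore shows that at most $nd$ batches are essential. By symmetry, the last batch is essential with probability at most $nd/(N+1)$. Markov's inequality completes the proof. ∎

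### A.5 Independence of the additional pattern

This example is not used in the proofs. It shows that the original theorem fails if the additional pattern is redrawn until it differs from the earlier ones.

Let $X$ have rows $(1,\eta)$, $(-1,\eta)$, $(0,1)$, $(0,-1)$ with $\eta>0$. Take $\ell(\widehat y,y)=|\widehat y_3-1|+|\widehat y_4-1|$ and $\beta=\frac12$. Gaussian sampling gives six patterns of positive probability. Those of $e=(0,1)$ and $-e$ each have probability $\arctan(\eta)/\pi$, and the other four probabilities tend to $\frac14$ as $\eta\to0$.

At a feasible point of (1), the identity $Dz=(z)_+$ gives $|\widehat y_3|+|\widehat y_4|\le\sum_i(\|v_i\|_2+\|w_i\|_2)$. The cost is therefore at least

$$\sum_{k=3}^4\Big(|\widehat y_k-1|+\tfrac12|\widehat y_k|\Big)\ge1.$$

Cost $1$ is achieved by setting one $v_i$ to $e$, another to $-e$, and all other variables to zero. Conversely, cost $1$ forces $\widehat y_3=\widehat y_4=1$ and forces every variable to be a multiple of $e$, so both positive and negative multiples occur. Since $Xe$ has no zero entry, these are feasible only for the two rare patterns. The infimum in (1) is attained here, because the cost is continuous and coercive on a closed set. Thus both rare patterns are essential in the list of all six.

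As $\eta\to0$, the four common patterns are kept first with probability tending to one. On that event, after $N=5$ distinct patterns, a sixth distinct pattern lowers the cost with certainty. Yet $n=4$, $N=5$ and $\psi=\xi=\sqrt{5/6}$ satisfy $N\ge\frac{n+1}{\psi\xi}-1$.
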